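# A Square Root Law for Feature Selection under the Irrepresentable Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how large the coefficients of a sparse linear model must be for its support to be recoverable. We assume only that the support has irrepresentability constant $\mu<1$ and smallest eigenvalue $\rho>0$. Let $\kappa=\rho(1-\mu)$, and let $\tau=\sigma\sqrt{2\ln d/n}$ be the noise level. Zhang (2009) proved that greedy least squares regression succeeds when the coefficients exceed about $3\tau/\kappa$. We obtain the same conclusion, under the same assumptions, with $\sqrt\kappa$ in place of $\kappa$. The procedure searches the sets that are themselves irrepresentable.

For Gaussian noise and sparsity $d^{o(1)}$, we reduce the requirement to $(1+o(1))\tau/\sqrt\kappa$, and show that no method can improve it by more than a factor $\sqrt2$. The worst case threshold of the greedy algorithm is exactly $\tau/\kappa$. Our procedure is exponential in the sparsity. We show that a polynomial time method improving on $\tau/\kappa$ by any constant factor would solve a sparse PCA problem in a regime believed to be hard.

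## 1. Introduction

Let $X=[\mathbf x_1,\dots,\mathbf x_d]\in\mathbb R^{n\times d}$ be a fixed design. We observe

$$\mathbf y=X\bar\beta+\mathbf z,\tag{1}$$

where $\mathbf z$ is centered noise. We wish to recover $\bar F=\operatorname{supp}(\bar\beta)$, whose size is $s\ge1$. The question is how small $\min_{j\in\bar F}|\bar\beta_j|$ may be.

We write $\|\cdot\|$ for the Euclidean norm. For $S\subset\{1,\dots,d\}$, let $X_S$ consist of the columns indexed by $S$, and let $P_S$ be the orthogonal projection onto their span. If these columns are linearly independent, $\hat\beta(S)$ is the least squares estimate supported in $S$, and

$$\mu_X(S)=\max_{j\notin S}\|(X_S^TX_S)^{-1}X_S^T\mathbf x_j\|_1,\qquad \rho_X(S)=\lambda_{\min}(X_S^TX_S/n).$$

We put $\mu_X(S)=0$ if $S$ or its complement is empty. A set $S$ is *admissible* if its columns are linearly independent and $\mu_X(S)\le1$. This property can be checked from $X$ alone. Our bounds depend on the design through

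$$\kappa=\rho_X(\bar F)\,(1-\mu_X(\bar F)).$$

## 2. Related work

Greedy least squares regression, or orthogonal matching pursuit (OMP), starts from $T=\emptyset$. It repeatedly adds to $T$ the index maximizing $|\mathbf x_j^T(I-P_T)\mathbf y|/\|\mathbf x_j\|$, and stops once this maximum is at most $\epsilon$. Tropp (2004) proved that it finds $\bar F$ from noiseless data if $\mu_X(\bar F)<1$. For sub-Gaussian noise, Zhang (2009, Theorem 1) proved that a suitable $\epsilon$ gives recovery with probability $1-2\eta$ whenever

$$\min_{j\in\bar F}|\bar\beta_j|>\frac{3\sigma\sqrt{2\ln(2d/\eta)}}{\kappa\sqrt n}.\tag{2}$$

Cai and Wang (2011) analyzed other stopping rules, and Amiraz, Krauthgamer and Nadler (2021) sharpened the constants under the stronger mutual coherence condition. These works do not lower the power of $\kappa$ in (2).

Irrepresentability also governs Lasso (Zhao and Yu, 2006). The guarantee of Wainwright (2009a) has $\|(X_{\bar F}^TX_{\bar F}/n)^{-1}\|_{\infty\to\infty}$ in place of $1/\rho_X(\bar F)$, so it requires at least the order in (2).

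Best subset selection is optimal over designs in which every competing support is well separated from the true one (Wainwright, 2009b; Gao and Aragam, 2025). Irrepresentability does not imply this separation. For example, let $\mathbf x_1,\mathbf x_2,\mathbf x_3,\mathbf w$ be orthogonal vectors of length $\sqrt n$, and put

$$\mathbf x_4,\ \mathbf x_5=\tfrac16(\mathbf x_1+\mathbf x_2+\mathbf x_3)\pm\sqrt{11/12}\;\mathbf w.\tag{3}$$

The set $\bar F=\{1,2,3\}$ has $\rho_X(\bar F)=1$ and $\mu_X(\bar F)=1/2$. Yet $\mathbf x_1+\mathbf x_2+\mathbf x_3=3(\mathbf x_4+\mathbf x_5)$, so the sparsest model is wrong even without noise.

Our main observation is that an *admissible* competitor is always separated from $\bar F$. Once the common features are projected out, the squared cosine between the two spans is at most $\mu_X(\bar F)\mu_X(S)$ (Lemma 11). In (3), the offending set has $\mu_X(\{4,5\})=2$, and the bound is attained. This suggests the procedure in Figure 1. It applies a greedy stopping test to blocks of features and returns a smallest admissible set that passes.

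> **Input:** $X$, $\mathbf y$, $\epsilon>0$, and a family $\mathcal S$ of admissible sets (by default, all of them)
>
> **Output:** $\hat F$ and $\hat\beta(\hat F)$
>
> 1. Say that $S\in\mathcal S$ *passes* if $\|(P_{S\cup S'}-P_S)\mathbf y\|\le\epsilon\sqrt{|S'\setminus S|}$ for every $S'\in\mathcal S$.
> 2. Let $\hat F$ be a passing set of smallest size, or $\emptyset$ if no set passes.

**Figure 1:** Admissible Least Squares Regression

Computational barriers for sparse regression without irrepresentability were given by Zhang, Wainwright and Jordan (2014) and by Gao and Aragam (2025). The idea of reducing from sparse PCA with a negative spike comes from Kelner et al. (2024) and Buhai, Ding and Tiegel (2024), who study prediction. Our reduction must also produce an irrepresentable support and preserve the leading constant.

## 3. Feature Selection using Admissible Least Squares Regression

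We work under the hypotheses of Zhang (2009).

**Assumption 1** *In model (1):*

- *$\|\mathbf x_j\|^2=n$ for every $j$.*
- *$\rho_X(\bar F)>0$ and $\mu_X(\bar F)<1$.*
- *The $z_i$ are independent, and for some $\sigma>0$ we have $\mathbf Ee^{tz_i}\le e^{\sigma^2t^2/2}$ for all $i$ and $t$.*

Our main result is the following.

**Theorem 1** *Let Assumption 1 hold and let $\eta\in(0,1/2)$. Run the procedure in Figure 1 with the default family. Suppose that*

$$\epsilon\ge\sigma\big(1+\sqrt{2\ln(2d/\eta)}\big),\qquad \min_{j\in\bar F}|\bar\beta_j|\ge\frac{3\epsilon}{\sqrt{n\,\rho_X(\bar F)(1-\mu_X(\bar F))}}.$$

*Then with probability at least $1-2\eta$, we have $\hat F=\bar F$ and*

$$\|\hat\beta(\hat F)-\bar\beta\|_\infty\le\sigma\sqrt{2\ln(2s/\eta)/(n\rho_X(\bar F))}.$$

This follows from the next theorem, which allows small coefficients and restricted families. Appendix B contains its proof.

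**Theorem 2** *Let Assumption 1 hold, and let $\mathcal S$ be a nonrandom family of admissible sets containing $\bar F$. Let $N\ge s$ be such that, for each $k\ge1$, at most $N^k$ distinct sets of size $k$ have the form $S\setminus\bar F$ with $S\in\mathcal S$. Let $\eta\in(0,1/2)$ and $\epsilon\ge\sigma(1+\sqrt{2\ln(2N/\eta)})$. Write $A=\bar F\setminus\hat F$. With probability at least $1-2\eta$:*

1. *$|\hat F\setminus\bar F|\le|A|$.*
2. *$\|X\hat\beta(\hat F)-X\hat\beta(\bar F)\|\le2\epsilon\sqrt{|A|}$.*
3. *Either $A=\emptyset$, or $\|\bar\beta_A\|<3\epsilon\sqrt{|A|/(n\kappa)}$.*
4. *$|A|\le2\,|\{j\in\bar F:|\bar\beta_j|<5\epsilon/\sqrt{n\kappa}\}|$.*
5. *$\|\hat\beta(\bar F)-\bar\beta\|_\infty\le\sigma\sqrt{2\ln(2s/\eta)/(n\rho_X(\bar F))}$.*

One may always take $N=d$. Under the coefficient condition of Theorem 1, claim 3 forces $A=\emptyset$. Claim 1 then gives $\hat F=\bar F$, and claim 5 gives the error bound. This proves Theorem 1.

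Theorem 1 has the same model assumptions, confidence level and error bound as Zhang's theorem. Its coefficient requirement is that of (2) multiplied by $(1+o(1))\sqrt\kappa$ as $d\to\infty$. For coefficients of size $b$, the sufficient sample size therefore falls from order $\sigma^2\ln d/(\kappa^2b^2)$ to order $\sigma^2\ln d/(\kappa b^2)$. The choice of $\epsilon$ also no longer involves $\mu_X(\bar F)$, and the procedure needs neither $s$ nor $\rho_X(\bar F)$. Claim 4 gives the same square root gain for approximate recovery.

There are two costs. When some coefficients are small, Theorem 2 bounds the number of false selections, whereas Zhang's Theorem 2 excludes them. The search is also expensive. Given a bound $\bar s\ge s$, we may restrict $\mathcal S$ to sets of size at most $\bar s$, which takes $n\,d^{O(\bar s)}$ operations. Theorem 6 gives evidence that a superpolynomial cost is unavoidable.

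## 4. Thresholds for Feature Selection Consistency

We now show that the power $1/2$ is optimal, and that OMP does not attain it. We also study the leading constants.

**Definition 3** *Consider a sequence of problems with $d\to\infty$, $s\ge2$, $\ln s=o(\ln d)$ and $\mathbf z\sim N(0,\sigma^2I)$. The parameters $n$, $\sigma$, $\rho\in(0,1]$ and $\mu\in[0,1)$ may vary with $d$. Let $\mathcal C(b)$ be the class of pairs $(X,\bar\beta)$ with*

$$\|\mathbf x_j\|^2=n\ \text{ for all } j,\qquad|\bar F|=s,\qquad\rho_X(\bar F)\ge\rho,\qquad\mu_X(\bar F)\le\mu,\qquad\min_{j\in\bar F}|\bar\beta_j|\ge b.$$

*A procedure, which may be randomized and may use these parameters, is* consistent at level $b$ *if $\sup_{\mathcal C(b)}P(\hat F\ne\bar F)\to0$.*

In this setting we write $\kappa=\rho(1-\mu)$ and $\tau=\sigma\sqrt{2\ln d/n}$. In the proofs of Theorems 4–6 we replace $(X,\bar\beta,\mathbf y)$ by $(X/\sqrt n,\sqrt n\bar\beta/\sigma,\mathbf y/\sigma)$. The columns then have length one, the noise is standard, $\tau=\sqrt{2\ln d}$, and $\rho$ is a lower bound on $\lambda_{\min}(X_{\bar F}^TX_{\bar F})$.

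**Theorem 4** *Fix $\delta\in(0,1)$.*

*(a) There is a procedure that is consistent at level $(1+\delta)\tau/\sqrt\kappa$. This holds without any normalization of the columns.*

*(b) OMP with $\epsilon=(1+\delta/2)\sigma\sqrt{2\ln d}$ is consistent at level $(1+\delta)\tau/\kappa$.*

**Proof** Part (a) is proved in Appendix C. Part (b) is the argument of Tropp and Zhang with the constants tracked.

Put $\beta'=\hat\beta(\bar F)$ and $\mathbf e=(I-P_{\bar F})\mathbf z$. We use a Gaussian union bound, and Lemma 8 with $\eta=e^{-\sqrt{\ln d}}$. Since $\rho^{-1/2}\le1/\kappa$, with probability tending to one,

$$\max_j|\mathbf x_j^T\mathbf e|\le\epsilon,\qquad\min_{j\in\bar F}|\beta'_j|>\epsilon/\kappa.$$

Suppose the current set is $T\subsetneq\bar F$, and let $A=\bar F\setminus T$. The residual is $\mathbf u+\mathbf e$, where $\mathbf u=(I-P_T)X\beta'$ lies in the span of $X_{\bar F}$. With $M=\|X_{\bar F}^T\mathbf u\|_\infty$,

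$$\rho\|\beta'_A\|^2\le\|\mathbf u\|^2=\mathbf u^TX_A\beta'_A\le M\|\beta'_A\|_1.$$

Hence $M\ge\rho\min_{j\in A}|\beta'_j|>\epsilon/(1-\mu)$. The largest score in $\bar F$ is $M$, while every other score is at most $\mu M+\epsilon<M$. So OMP adds an element of $A$. When $T=\bar F$, the residual is $\mathbf e$ and OMP stops. ■

**Theorem 5** *Fix $\delta\in(0,1)$ and let $n\ge d+1$.*

*(a) At level $b=(1-\delta)\sqrt{\max(\rho,1/2)}\;\tau/\sqrt\kappa$, the worst case error probability of every procedure tends to one. If the normalization is relaxed to $\|\mathbf x_j\|^2\le n$, the same holds at level $(1-\delta)\tau/\sqrt\kappa$.*

*(b) Let $s\to\infty$ and $b=(1-\delta)\tau/\kappa$. There are problems in $\mathcal C(b)$ for which, with probability tending to one, the first choice of OMP is outside $\bar F$ and no Lasso solution has the sign pattern of $\bar\beta$.*

**Proof** (a) Take orthonormal vectors $\mathbf e_0,\mathbf e_1,\dots,\mathbf v_1,\mathbf v_2,\dots$, and put $\mathbf u_j=\sqrt\mu\,\mathbf e_0+\sqrt{1-\mu}\,\mathbf e_j$. We form $N$ groups of columns in one of two ways.

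- *Single columns.* Group $j$ is $\{\mathbf u_j\}$, and $N=d-s+1$. This is the usual equicorrelated construction (see Gao and Aragam, 2025).
- *Pairs.* Group $j$ consists of $\mathbf x_j^\pm=\sqrt{\rho/2}\,\mathbf u_j\pm\sqrt{1-\rho/2}\,\mathbf v_j$, and $N=\lfloor(d-s+2)/2\rfloor$. The Gram matrix of a pair has eigenvalues $\rho$ and $2-\rho$. For $l\ne j$, the projection of $\mathbf x_l^\pm$ onto the span of group $j$ is $\frac\mu2(\mathbf x_j^++\mathbf x_j^-)$.

Complete the design with orthonormal columns orthogonal to all the groups. This uses $d+1$ dimensions. Let $F_j$ be group $j$ together with a fixed set of the added columns, so that $|F_j|=s$. Give every feature in $F_j$ the coefficient $b$. Each of these $N$ problems belongs to $\mathcal C(b)$.

The means have the form $\mathbf f_0+a\mathbf e_j$, with $a=b\sqrt{1-\mu}$ for single columns and $a=b\sqrt{2\kappa}$ for pairs. Use single columns if $\rho\ge1/2$, and pairs otherwise. In both cases $a=(1-\delta)\tau$.

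Under the uniform prior on $j$, the Bayes rule maximizes $\mathbf e_j^T(\mathbf y-\mathbf f_0)$. Its success probability is $P(a+\xi_1>\max_{2\le j\le N}\xi_j)$, where the $\xi_j$ are independent standard normals. This tends to zero because $\ln N\sim\ln d$.

Under the relaxed normalization, multiply the single column design by $\sqrt\rho$. Then $a=b\sqrt\kappa$, and the same argument applies.

(b) Give the $s$ relevant columns common correlation $-(1-\rho)/(s-1)$. Their Gram matrix has smallest eigenvalue $\rho$, with eigenvector $\mathbf 1$. Let $\bar\beta_{\bar F}=b\mathbf 1$. For $j\notin\bar F$, put

$$\mathbf x_j=(\mu/s)X_{\bar F}\mathbf 1+\sqrt{1-\mu^2\rho/s}\;\mathbf e_j,$$

where the $\mathbf e_j$ are orthonormal and orthogonal to $X_{\bar F}$. This problem belongs to $\mathcal C(b)$.

Let $\xi=\max_{i\in\bar F}|\mathbf x_i^T\mathbf z|$ and $w_j=\sqrt{1-\mu^2\rho/s}\,\mathbf e_j^T\mathbf z$. We have $\xi/\tau\to0$ and $\max_jw_j/\tau\to1$ in probability. So with probability tending to one,

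$$\max_{j\notin\bar F}w_j>\kappa b+2\xi.\tag{4}$$

For $i\in\bar F$ we have $|\mathbf x_i^T\mathbf y|\le\rho b+\xi$. For $j\notin\bar F$ we have $\mathbf x_j^T\mathbf y\ge\mu\rho b-\xi+w_j$. By (4), the largest score lies outside $\bar F$.

Suppose a Lasso solution $\beta$ has the correct signs, and let $\mathbf r$ be its residual. The optimality conditions give $X_{\bar F}^T\mathbf r=\lambda\mathbf 1$ and $\mathbf x_j^T\mathbf r=\mu\lambda+w_j\le\lambda$ for $j\notin\bar F$. Averaging the first condition gives

$$\lambda\le\rho b+\xi-\rho\,\mathbf 1^T\beta_{\bar F}/s\le\rho b+\xi.$$

Thus $w_j\le\kappa b+\xi$ for all $j\notin\bar F$, which contradicts (4). ■

In the worst case over designs, the statistical threshold therefore lies between $\tau/\sqrt{2\kappa}$ and $\tau/\sqrt\kappa$. It equals $\tau/\sqrt\kappa$ if $\rho=1$, and for every $\rho$ under the normalization $\|\mathbf x_j\|^2\le n$. For growing $s$, the threshold of OMP equals $\tau/\kappa$.

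It remains to ask whether another efficient method can do better than OMP. In the *negative spike problem*, $F$ is a uniformly random $s$-subset of $\{1,\dots,p\}$. One must find $F$ from $m$ independent samples of

$$N\big(0,\ I-\theta\,\mathbf 1_F\mathbf 1_F^T/s\big).$$

**Theorem 6** *Fix $\rho,\mu,\delta\in(0,1)$. There are constants $\theta\in(0,1)$, $C>0$ and $K\in\mathbb N$ with the following property. Let $s\to\infty$ with $\ln s=o(\ln p)$, and put*

$$m=\lceil Cs(s+\ln p)\rceil,\qquad n=m+1,\qquad d=p^K.$$

*Suppose a procedure is consistent at level $(1-\delta)\tau/\kappa$ along this sequence. Then one call to it, together with $p^{O(1)}$ real arithmetic operations and random draws, solves the negative spike problem with probability tending to one.*

The proof is in Appendix D. For $s=\lceil\ln p\rceil$, a polynomial time procedure would thus find the spike from $O(s\ln p)$ samples. Efficient algorithms are believed to need a number of samples quadratic in $s$; see Kelner et al. (2024) and Buhai, Ding and Tiegel (2024) for signed spikes. Appendix D also gives low-degree evidence for the version used here. The reduction is unconditional, but the hardness of the spike problem is a conjecture. Under that conjecture, OMP has the best worst case threshold among polynomial time methods, including the constant.

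## 5. Conclusion

Under the irrepresentable condition, exact feature selection is possible once the coefficients exceed the noise level by a factor of order $[\rho(1-\mu)]^{-1/2}$. This is the square root of the factor in Zhang's theorem, and it cannot be reduced. Greedy least squares regression needs the full factor $[\rho(1-\mu)]^{-1}$. So does every efficient method, if the negative spike problem is hard.

For exactly normalized columns and $\rho<1$, our upper and lower constants differ by a factor of at most $\sqrt2$. We leave this gap open.

## Appendix A. Auxiliary Lemmas

The first two lemmas are known results. They use the noise condition of Assumption 1, but not the column normalization.

**Lemma 7** (Hsu, Kakade and Zhang, 2012) *Let $P$ be a fixed orthogonal projection of rank at most $k$, and let $t>0$. With probability at least $1-e^{-t}$,*

$$\|P\mathbf z\|^2\le\sigma^2(k+2\sqrt{kt}+2t)\le\sigma^2(\sqrt k+\sqrt{2t})^2.$$

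**Lemma 8** (Zhang, 2009, Lemma 9) *With probability at least $1-\eta$,*

$$\|\hat\beta(\bar F)-\bar\beta\|_\infty\le\sigma\sqrt{2\ln(2s/\eta)/(n\rho_X(\bar F))}.$$

The next lemma is a continuous time version of the progressive mixture method (Yang and Barron, 1999; Catoni, 2004). We need the exact coefficient of $\ln M$.

**Lemma 9** *Let $Y_t=t\mathbf f+B_t$ for $0\le t\le t_0$, where $B$ is a standard Brownian motion in a Euclidean space. Fix vectors $\mathbf g_1,\dots,\mathbf g_M$. Let $\mathbf m_t$ be their average with weights proportional to $\exp(\mathbf g_i^TY_t-t\|\mathbf g_i\|^2/2)$, and put $\hat{\mathbf g}=t_0^{-1}\int_0^{t_0}\mathbf m_t\,dt$. For any fixed index $l$, any $v>0$ and any $\gamma\in(0,1)$, with probability at least $1-2e^{-v}$,*

$$(1-\gamma)t_0\|\hat{\mathbf g}-\mathbf f\|^2\le2\ln M+2t_0\|\mathbf g_l-\mathbf f\|^2+4v/\gamma.$$

**Proof** Put $\mathbf h_i=\mathbf g_i-\mathbf f$. The weights are proportional to the terms of

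$$Z_t=M^{-1}\sum_i\exp(\mathbf h_i^TB_t-t\|\mathbf h_i\|^2/2).$$

Thus $dZ_t=Z_t(\mathbf m_t-\mathbf f)^TdB_t$. Itô's formula gives $\ln Z_{t_0}=R-Q/2$, where

$$R=\int_0^{t_0}(\mathbf m_t-\mathbf f)^TdB_t,\qquad Q=\int_0^{t_0}\|\mathbf m_t-\mathbf f\|^2dt.$$

Both $\exp(\gamma R-\gamma^2Q/2)$ and $\exp(-\mathbf h_l^TB_{t_0}-t_0\|\mathbf h_l\|^2/2)$ have mean at most one. By Markov's inequality, with probability at least $1-2e^{-v}$,

$$R\le\gamma Q/2+v/\gamma,\qquad\ln Z_{t_0}\ge-\ln M-t_0\|\mathbf h_l\|^2-v.$$

Combine these with Jensen's inequality, $t_0\|\hat{\mathbf g}-\mathbf f\|^2\le Q$. ■

The last lemma is the truncation argument from sparse mixture detection (Ingster, 1997; Donoho and Jin, 2004).

**Lemma 10** *Take $N$ independent standard Gaussian vectors. Add a fixed vector of length $a>0$ to one of them, chosen uniformly at random. For every $t>0$, this changes their joint law in total variation by at most*

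$$\tfrac12\sqrt{e^{a^2/2+at}/N}+e^{-t^2/2}.$$

**Proof** Under the original law, the likelihood ratio is the average $\bar L$ of $N$ independent copies of $L=e^{a\xi-a^2/2}$, where $\xi\sim N(0,1)$. Let $M=e^{a^2/2+at}$. Then $\operatorname{Var}(L1_{L\le M})\le M$ and $\mathbf EL1_{L>M}=P(\xi>t)\le e^{-t^2/2}$. Hence $\mathbf E|\bar L-1|\le\sqrt{M/N}+2e^{-t^2/2}$. The total variation distance is $\frac12\mathbf E|\bar L-1|$. ■

## Appendix B. Proof of Theorem 2

The argument has three parts. The true set passes the test, so $\hat F$ is no larger than $\bar F$. Two passing sets have nearly equal fitted values. Finally, an admissible set cannot reproduce the fit of $\bar F$ if it omits large coefficients. The last part rests on the following lemma.

**Lemma 11** *Suppose that $X_F$ and $X_S$ each have full column rank. Let $\operatorname{supp}(\beta)\subset F$, $T=F\cap S$, and $\mathbf u=(I-P_T)X\beta$. Then*

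$$\|\mathbf u\|^2\ge n\rho_X(F)\|\beta_{F\setminus S}\|^2,\qquad\|P_S\mathbf u\|^2\le\mu_X(F)\mu_X(S)\|\mathbf u\|^2.\tag{5}$$

*In particular, if both sets are admissible, then*

$$\|(I-P_S)X\beta\|^2\ge n\rho_X(F)(1-\mu_X(F))\|\beta_{F\setminus S}\|^2.\tag{6}$$

**Proof** We can write $\mathbf u=X\beta''$, where $\beta''$ is supported in $F$ and agrees with $\beta$ on $F\setminus S$. This gives the first inequality in (5).

For the second, we may assume that $F\setminus S$ and $S\setminus F$ are both nonempty, since otherwise $P_S\mathbf u=0$. The matrices

$$U=(I-P_T)X_{F\setminus S},\qquad V=(I-P_T)X_{S\setminus F}$$

have full column rank. The orthogonal projections onto their ranges are $\Pi_U=P_F-P_T$ and $\Pi_V=P_S-P_T$.

For $j\in S\setminus F$, write $P_F\mathbf x_j=X_F\mathbf a$, where $\|\mathbf a\|_1\le\mu_X(F)$. Applying $I-P_T$ gives $\Pi_U(I-P_T)\mathbf x_j=U\mathbf a_{F\setminus S}$. Hence $\Pi_UV=UM$ for a matrix $M$ whose columns have $\ell_1$ norm at most $\mu_X(F)$. By symmetry, $\Pi_VU=VM'$, where the columns of $M'$ have $\ell_1$ norm at most $\mu_X(S)$. Therefore

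$$\Pi_U\Pi_VU=UMM'.$$

On the range of $U$, the operator $\Pi_U\Pi_V$ is self-adjoint, and its quadratic form is $\mathbf w\mapsto\|\Pi_V\mathbf w\|^2$. Its matrix in the basis $U$ is $MM'$. Its eigenvalues are thus at most

$$\|MM'\|_{1\to1}\le\mu_X(F)\mu_X(S).$$

Since $\mathbf u$ lies in the range of $U$ and $P_S\mathbf u=\Pi_V\mathbf u$, this proves (5). Inequality (6) follows from $\|(I-P_S)X\beta\|^2=\|\mathbf u\|^2-\|P_S\mathbf u\|^2$. ■

We now prove the theorem. Let $S\in\mathcal S$ have $|S\setminus\bar F|=k\ge1$. The projection $P_{\bar F\cup S}-P_{\bar F}$ depends only on $S\setminus\bar F$, has rank at most $k$, and annihilates $X\bar\beta$. Lemma 7 with $t=k\ln(2N/\eta)$ shows that $\bar F$ passes, except with probability at most

$$\sum_{k\ge1}N^k\Big(\frac{\eta}{2N}\Big)^k\le\eta.$$

By Lemma 8, claim 5 fails with probability at most $\eta$. Assume from now on that $\bar F$ passes and that claim 5 holds.

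Minimality gives $|\hat F|\le|\bar F|$, which is claim 1.

Both $\hat F$ and $\bar F$ pass. Comparing each fit with $P_{\hat F\cup\bar F}\mathbf y$ gives

$$\|P_{\hat F}\mathbf y-P_{\bar F}\mathbf y\|\le\epsilon\sqrt{|A|}+\epsilon\sqrt{|\hat F\setminus\bar F|}\le2\epsilon\sqrt{|A|},$$

which is claim 2.

Put $\beta'=\hat\beta(\bar F)$. Because $\hat F$ is admissible, (6) yields

$$\sqrt{n\kappa}\,\|\beta'_A\|\le\|(I-P_{\hat F})X\beta'\|\le\|X\beta'-P_{\hat F}\mathbf y\|\le2\epsilon\sqrt{|A|}.$$

Since $N\ge s$ and $\kappa\le\rho_X(\bar F)$, claim 5 gives $\|\beta'-\bar\beta\|_\infty<\epsilon/\sqrt{n\kappa}$. The triangle inequality now proves claim 3.

By claim 3, at most $9|A|/25$ indices in $A$ satisfy $|\bar\beta_j|\ge5\epsilon/\sqrt{n\kappa}$. At least half of the indices in $A$ therefore have smaller coefficients, which proves claim 4. The column normalization was not used. ■

## Appendix C. Proof of Theorem 4(a)

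We use most of the information in $\mathbf y$ to construct a family $\mathcal S$ for which Theorem 2 applies with $N=O(s^2)$. The small remainder then suffices to select $\bar F$ from that family.

Let $b=(1+\delta)\tau/\sqrt\kappa$ and $\mathbf f=X\bar\beta$. Put $\ell=\ln s+\sqrt{\ln d}$, so that $\ell=o(\ln d)$. Fix $\gamma\in(0,1/4)$ such that $(1-\gamma)(1-2\gamma)(1+\delta)>1$, and put $t_0=1-2\gamma$.

Let $Y_t$, for $0\le t\le1$, be $t\mathbf y$ plus an independent standard Brownian bridge in $\mathbb R^n$. Then $Y_t-t\mathbf f$ is a standard Brownian motion. The path $(Y_t)_{t\le t_0}$ and the two vectors

$$\mathbf y_1=(Y_{1-\gamma}-Y_{t_0})/\gamma,\qquad\mathbf y_2=(Y_1-Y_{1-\gamma})/\gamma$$

are independent. Each vector has law $N(\mathbf f,I/\gamma)$.

**Step 1: estimating the residual signal.** Let $T$ be any set of size $s-k$, where $1\le k\le s$. Apply the estimator of Lemma 9 in the range of $I-P_T$, using the path $(I-P_T)Y_t$ and the vectors

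$$(P_S-P_T)\mathbf y_1,\qquad S\supset T,\quad|S|=s.$$

There are at most $d^k$ such vectors. Call the result $\hat{\mathbf g}_T$.

Suppose $T\subset\bar F$. By Lemma 7, the vector for $S=\bar F$ is within squared distance $(\sqrt k+\sqrt{2k\ell})^2/\gamma$ of $(I-P_T)\mathbf f$, except with probability $e^{-k\ell}$. Now use Lemma 9 conditionally on $\mathbf y_1$, with $v=k\ell$. For large $d$, with probability at least $1-3e^{-k\ell}$,

$$\|\hat{\mathbf g}_T-(I-P_T)\mathbf f\|^2\le\frac{2k\ln d+O(k\ell/\gamma)}{(1-\gamma)(1-2\gamma)}\le(1+\delta)k\tau^2.\tag{7}$$

The set $\bar F$ has at most $s^k$ subsets of size $s-k$, and $\sum_{k\ge1}s^ke^{-k\ell}\to0$. So with probability tending to one, (7) holds for all $T\subsetneq\bar F$.

**Step 2: a short list of candidate features.** For each $T$ of size $s-k$, let $\mathcal L_T$ consist of the supports $S\supset T$ of vectors $\beta$ satisfying

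$$(X,\beta)\in\mathcal C(b),\qquad\|\hat{\mathbf g}_T-(I-P_T)X\beta\|^2\le(1+\delta)k\tau^2.$$

Suppose $S_1,\dots,S_q\in\mathcal L_T$ have all pairwise intersections equal to $T$. Let $\mathbf h_1,\dots,\mathbf h_q$ be the corresponding vectors $(I-P_T)X\beta$. By (5), we have $\|\mathbf h_i\|^2\ge\rho b^2k$, and $|\mathbf h_i^T\mathbf h_j|\le\mu\|\mathbf h_i\|\|\mathbf h_j\|$ for $i\ne j$. Therefore

$$\|\mathbf h_i-\mathbf h_j\|^2\ge(1-\mu)(\|\mathbf h_i\|^2+\|\mathbf h_j\|^2)\ge2(1+\delta)^2k\tau^2.$$

The mean of a set of points minimizes the average squared distance to them, so

$$(1+\delta)k\tau^2\ge\frac1q\sum_i\|\mathbf h_i-\hat{\mathbf g}_T\|^2\ge\frac1{2q^2}\sum_{i,j}\|\mathbf h_i-\mathbf h_j\|^2\ge\Big(1-\frac1q\Big)(1+\delta)^2k\tau^2.$$

It follows that $q\le q_0:=1+1/\delta$.

Choose a maximal such collection by a fixed rule, and let $W_T=\bigcup_i(S_i\setminus T)$. Then $|W_T|\le q_0s$ and $W_T\cap T=\emptyset$. By maximality, $W_T$ meets every member of $\mathcal L_T$.

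**Step 3: selection.** Let $\mathcal S$ consist of the admissible sets $S$ of size $s$ that meet $W_T$ for every $T\subsetneq S$. On the event of Step 1, we have $\bar F\in\mathcal L_T$ for all $T\subsetneq\bar F$. Hence $\bar F\in\mathcal S$.

Consider $S\in\mathcal S$ with $|S\setminus\bar F|=k$. There are at most $s^k$ choices for $S\cap\bar F$. Starting from that set, we can reach $S$ in $k$ steps, each adding an element of $W_T$ to the current set $T$. There are thus at most $(q_0s^2)^k$ such sets $S$.

Run the procedure in Figure 1 on $\mathbf y_2$ with the family $\mathcal S$. This family is independent of $\mathbf y_2$. Conditionally on it, Theorem 2 applies with noise parameter $\gamma^{-1/2}$ and

$$N=q_0s^2,\qquad\eta=e^{-\sqrt{\ln d}},\qquad\epsilon=\gamma^{-1/2}\big(1+\sqrt{2\ln(2N/\eta)}\big)=o(\tau).$$

For large $d$ we have $b\ge3\epsilon/\sqrt\kappa$. Claims 1 and 3 then give $\hat F=\bar F$ with probability tending to one. All bounds are uniform over $\mathcal C(b)$, and none uses the column lengths. ■

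## Appendix D. Proof of Theorem 6

We first construct a random regression problem that belongs to the required class with high probability. We then simulate it, up to a vanishing error in total variation, from a sample of the negative spike problem.

**Constants.** Choose $\rho_0\in(\rho,1)$ and $\mu_0\in(0,\mu)$, close to $\rho$ and $\mu$, and a number $r$, such that $\kappa_0=\rho_0(1-\mu_0)$ satisfies

$$(1-\delta/2)\kappa_0/\kappa<r<1.$$

Put $\theta=1-\kappa_0$ and $K=\lceil4/(1-r)^2\rceil$. Define

$$b=(1-\delta/2)\frac\tau\kappa,\qquad\alpha=\frac{\rho_0\mu_0}s,\qquad\zeta=\frac{\kappa_0b^2s}m,\qquad\omega^2=\frac1{1-\zeta},\qquad\kappa_1=\kappa_0\omega^2.$$

Since $\kappa_0b\le\tau$, we have $\zeta\le2K/(C\kappa_0)$. We can therefore choose $C$ so large that $\zeta<1$, $\kappa_1<1$, the ratio $\omega\kappa_0b/\tau$ is at most a constant smaller than $r$, and

$$\mu_0+\frac{1+2\sqrt K}{\rho_0\sqrt C}<\mu.\tag{8}$$

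**The regression problem.** Let $\bar F$ be a uniformly random $s$-subset of $\{1,\dots,d\}$. Let $V\in\mathbb R^{m\times d}$ have independent $N(0,\Sigma)$ rows, where $\Sigma=I-(1-\kappa_1)\mathbf 1_{\bar F}\mathbf 1_{\bar F}^T/s$. Write $V_j$ for its columns, and set

$$\mathbf v_j=(\sqrt\alpha,\ V_j/\sqrt m)\in\mathbb R^{m+1},\qquad\mathbf x_j=\mathbf v_j/\|\mathbf v_j\|,\qquad\mathbf y=b\sum_{j\in\bar F}\mathbf v_j+\mathbf z,$$

where $\mathbf z$ is an independent standard Gaussian vector.

The following statements hold with probability tending to one. Since $\ln d=o(m)$, chi-squared concentration gives $\|\mathbf v_j\|=1+o(1)$ uniformly in $j$. Since $s=o(m)$, all singular values of an $m\times s$ standard Gaussian matrix are $(1+o(1))\sqrt m$ (Davidson and Szarek, 2001).

Hence the Gram matrix $\Gamma$ of $(\mathbf v_j)_{j\in\bar F}$ is within $o(1)$, in operator norm, of $\Sigma_{\bar F\bar F}+\alpha\mathbf 1\mathbf 1^T$. The eigenvalues of the latter matrix are $1$ and $\kappa_1+\rho_0\mu_0\ge\rho_0$. Thus $\lambda_{\min}(\Gamma)\ge\rho_0-o(1)$.

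For $j\notin\bar F$, the column $V_j$ is independent of $V_{\bar F}$. Apply Lemma 7 with $t=2\ln d$ to its projection onto the span of $V_{\bar F}$. Simultaneously for all these $j$,

$$\|V_{\bar F}^TV_j\|/m\le(1+o(1))(\sqrt s+2\sqrt{\ln d})/\sqrt m.$$

Using $\|\cdot\|_1\le\sqrt s\,\|\cdot\|$, we obtain

$$\big\|\Gamma^{-1}(\alpha\mathbf 1+V_{\bar F}^TV_j/m)\big\|_1\le\frac{1+o(1)}{\rho_0}\Big(\alpha s+\frac{s+2\sqrt{Ks\ln p}}{\sqrt m}\Big)\le\mu_0+\frac{1+2\sqrt K}{\rho_0\sqrt C}+o(1).$$

Normalizing the columns changes these bounds by factors $1+o(1)$, and it makes the nonzero coefficients equal to $b\|\mathbf v_j\|$. By (8), the problem lies in $\mathcal C((1-\delta)\tau/\kappa)$ with probability tending to one. The assumed procedure therefore recovers $\bar F$ with probability tending to one.

**Conditioning on the response.** Write $\mathbf y=(y_0,\mathbf y')$. The coordinate $y_0\sim N(bs\sqrt\alpha,1)$ is independent of $(\bar F,V,\mathbf y')$. Since $1+b^2\kappa_1s/m=\omega^2$, we have $\mathbf y'\sim N(0,\omega^2I_m)$, independently of $\bar F$.

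Given $\bar F$, the covariance of a row of $V$ with the corresponding entry of $\mathbf y'$ is $b\kappa_1\mathbf 1_{\bar F}/\sqrt m$. Conditioning on that entry changes the variance of the row in the direction $\mathbf 1_{\bar F}/\sqrt s$ to

$$\kappa_1-\frac{b^2\kappa_1^2s}{m\omega^2}=\frac{\kappa_1}{\omega^2}=\kappa_0,$$

and leaves the orthogonal directions unchanged. So, given $(\bar F,\mathbf y')$,

$$V=Z+\mathbf h\mathbf 1_{\bar F}^T,\qquad\mathbf h=b\kappa_0\mathbf y'/\sqrt m,\tag{9}$$

where $Z$ has independent $N(0,I-\theta\mathbf 1_{\bar F}\mathbf 1_{\bar F}^T/s)$ rows.

**The simulation.** Given an $m\times p$ sample with hidden set $F$, proceed as follows.

1. Draw $y_0$ and $\mathbf y'$ from the laws above, and compute $\mathbf h$.
2. Add $\mathbf h$ to all $p$ columns of the sample.
3. Append $d-p$ independent standard Gaussian columns.
4. Apply a uniformly random permutation $\pi$ to the columns, and call the result $V$.
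5. Form $(X,\mathbf y)$, run the procedure, and apply $\pi^{-1}$ to its output.

Condition on $\mathbf y'$ and on $\bar F=\pi(F)$. The simulated matrix has the law (9), except that a uniformly random set of $p-s$ irrelevant columns is also shifted by $\mathbf h$.

With probability tending to one, $a=\|\mathbf h\|\le r\tau$. Take $t=(1-r)\tau$. Then

$$e^{-t^2/2}=d^{-(1-r)^2}\le p^{-4},\qquad e^{a^2/2+at}=e^{(a+t)^2/2-t^2/2}\le d\,p^{-4}.$$

Introduce the extra shifts one at a time. Given the earlier positions, each new shift is placed uniformly among at least $d-p\ge d/2$ standard Gaussian columns. By Lemma 10, it changes the law by at most $2p^{-2}$ in total variation. The total change is at most $2/p$.

The simulated triple $(\bar F,X,\mathbf y)$ is therefore within $o(1)$ of the regression problem in total variation. Step 5 returns $F$ with probability tending to one. ■

**Remark (evidence for hardness).** Let $s=\lceil\ln p\rceil$, and consider testing the negative spike model against $N(0,I)$. Let $L^{\le D}$ be the projection of the likelihood ratio onto polynomials of degree at most $D$. The formula of Bandeira, Kunisky and Wein (2020) for spiked Wishart models gives

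$$\|L^{\le D}\|_{L^2}^2=\mathbf E\sum_{k\le D/2}c_k(\theta J/s)^{2k},\qquad\sum_kc_kx^k=(1-x)^{-m/2},$$

where $J$ is the overlap of two independent random supports.

For $2k\le D\le m$, we have $c_k\le m^k/k!\le(Dm)^k/(2k)!$. The sum over $k$ is thus at most $\exp(J\sqrt{Dm}/s)$. Also $P(J=l)\le(s^2/p)^l$. Hence

$$\|L^{\le D}\|_{L^2}^2\le1+\sum_{l\ge1}\big(s^2e^{\sqrt{Dm}/s}/p\big)^l=1+o(1)\qquad\text{whenever }D=o(\ln^2p).$$

This is the same range of degrees in which polynomial tests fail for planted clique. It supports the hardness conjecture but does not prove it.
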